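\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\bW}{\mathbf W}
\newcommand{\bM}{\mathbf M}
\newcommand{\bT}{\mathbf T}
\newcommand{\sS}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Uniformly convex mean-field LQ problems with jumps and delay: optimal linear feedback exists for constant lags and can fail for variable lags}
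\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study finite-horizon linear-quadratic control of mean-field jump diffusions with bounded deterministic coefficients and indefinite weights. Delayed states and controls may enter the drift, the diffusion, the jumps and the cost. Suppose that the lags are constant in time and distributed according to an arbitrary finite measure. We prove that the cost is uniformly convex if and only if it is equivalent to the squared norm of a causally invertible transform of the control. This yields an optimal linear feedback whose memory is no longer than that of the problem. The equivalence also holds for a single positive $C^1$ lag whose derivative is less than one. It fails for one constant lag together with one $C^\infty$ variable lag: we construct a uniformly convex problem whose value is not absolutely continuous in the starting time, so that no well-posed linear feedback is optimal from all starting times. The positive result rests on a triangular factorization theorem for positive invertible operators whose kernels are dominated by convolution with a finite measure.

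\section{Introduction}

In a mean-field linear-quadratic (LQ) problem, the dynamics and the cost involve the expectations of the state and the control. Yong \cite{Yong} solved the definite problem by two Riccati equations, and Tang and Meng \cite{TM} added Poisson jumps. Following \cite{WW}, we call the problem with jumps an MF-LQJ problem.

Chen, Li and Zhou \cite{CLZ} showed that a stochastic LQ problem can be solvable with a negative control weight. Yu \cite{Yu} and Huang and Yu \cite{HY} treated such problems by passing to an equivalent cost functional with definite weights; see also \cite{LLY}. Wang and Wang \cite{WW} carried this method over to MF-LQJ problems, and Guo et al.\ \cite{GWW} to conditional mean fields. Without delay, the scope of the method is understood. Uniform convexity is equivalent to strongly regular solvability of the Riccati equations \cite{SLY,Sun}, whose solutions turn the cost into a perfect square and give the optimal feedback. For random coefficients with jumps, see \cite{DWXZ}. The paper \cite{WW} closes by proposing to extend the method to systems with delay.

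Feedback solutions are known for several delay structures. Zhang and Xu \cite{ZX} treated a single delayed input. The closest general result that we know is due to Meng, Wang and Zhang \cite{MWZ}. They allow time-varying coefficients, one constant point lag and distributed delay, for Brownian noise without mean-field terms. In their state equation the delayed control does not enter the diffusion.

A new difficulty appears when the noise coefficient contains the control at several lags. The effective weight $R+D^\top PD$ is then an operator $N$ which, in general, is not a compact perturbation of a multiplication operator. To complete the square one must write $N=M^*M$ with $M$ and $M^{-1}$ causal. The role of such factorizations in deterministic control is classical \cite{FS}. They exist for sufficiently compact perturbations of the identity (Gohberg and Krein \cite{GK}) and for scalar Wiener--Hopf operators (Bessonov \cite{Bes}), but not for all positive invertible operators (Larson \cite{Lar}). None of these results decides the question for delay operators with time-varying coefficients. The usual Banach algebra argument is also unavailable for general delay measures, since a measure whose Fourier transform is bounded away from zero need not be invertible \cite{WP}.

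Our results concern a finite horizon and deterministic coefficients.

(i) For any bounded causal memory, uniform convexity is equivalent to the existence of a definite equivalent cost generated by one $n\times n$ matrix function. It is also equivalent to regular solvability of an integral Riccati equation (Theorem \ref{T:ric}).

(ii) Every positive invertible operator on $L^2(0,T;\R^m)$ that is dominated by convolution with a finite measure has a triangular factorization (Theorem \ref{T:fact}).

(iii) Consequently, for bounded coefficients and constant lags, uniform convexity holds exactly when the cost is equivalent to a perfect square, and it yields an optimal feedback (Theorem \ref{T:main}). Infinitely many incommensurate lags and singular continuous delay measures are allowed. A single regular variable lag is covered by Corollary \ref{C:one}.

(iv) With finitely many $C^\infty$ variable lags, a problem satisfying the standard definiteness condition can have no optimal linear feedback in the sense of Definition \ref{D:fb}. If one asks only for nonnegative weights and uniform convexity, one constant and one variable lag suffice (Theorem \ref{T:counter}).

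Several tools are borrowed. The proof of (ii) samples the lags and extrapolates in the reciprocal of the sample size, an idea taken from \cite{Zha,CGTH}. It replaces real lags by integers with the same sign pattern, as in \cite{FT}, and ends with a Newton scheme of Moser's type \cite{Mos}. The construction in (iv) is modelled on the interference tests of phase estimation \cite{Kit}, and its singularity is proved by the argument used for product measures in \cite{Kak}.

Section 2 formulates the problem. Section 3 proves (i), and Section 4 proves (ii) and (iii). Section 5 contains the examples, including (iv). Section 6 lists some remaining questions.

\section{Problem formulation}

Fix $T>0$. The filtration is the augmented one generated by a scalar Brownian motion $W$ and an independent Poisson random measure with $\sigma$-finite characteristic measure $\nu$ on $\R\setminus\{0\}$. Let $\widetilde{\mathsf N}$ be the compensated measure and $(\phi_j)_{j\ge1}$ an orthonormal basis of $L^2(\nu)$. Put $W^0=W$ and $W^j_t=\int_0^t\!\int\phi_j\,d\widetilde{\mathsf N}$.

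For a separable Hilbert space $E$, let $E^\sharp\cong E\oplus L^2(\nu;E)$ be the space of square summable families $(\sigma^j)_{j\geq 0}$ in $E$. Thus $\sigma\,d\bW=\sum_j\sigma^jdW^j$ is a general Brownian term plus a general compensated jump term. Linear maps act on $E^\sharp$ componentwise, and quadratic forms are summed over the components. We use the It\^o isometry and the martingale representation theorem \cite{TL}: a square integrable $\mathcal F_T$-measurable variable in $E$ equals its mean plus $\int_0^Ta_s\,d\bW_s$, for a unique square integrable predictable $a$.

Write $L^2(E)=L^2(0,T;E)$, and extend functions by zero outside $[0,T]$. Let $\chi_s$ be multiplication by $\one_{(s,T)}$. A bounded operator $K$ is \emph{causal} if $K\chi_s=\chi_sK\chi_s$ for all $s$. It is \emph{bicausal} if it is invertible and both $K$ and $K^{-1}$ are causal. The notation $N\gg0$ means that $N=N^*\ge\delta I$ for some $\delta>0$. Let $\cU$ be the Hilbert space of predictable $\R^m$-valued processes with $\|u\|^2=\E\int_0^T|u_t|^2dt<\infty$. Adapted integrands are identified with their predictable representatives.

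For $u\in\cU$ put $Z=(X,u)$, $\bar Z=\E Z$ and $\hat Z=Z-\bar Z$, and similarly for $X$ and $u$. The state equation and the cost are
\begin{gather}
dX_t=(\cA_0\hat Z+\cA_1\bar Z)(t)\,dt+\sigma_t\,d\bW_t,\qquad \sigma=\cC_0\hat Z+\cC_1\bar Z,\qquad X_0=x\in\R^n,\label{state}\\
J[x;u]=\E\big[\ip{G_0\hat X_T}{\hat X_T}+\ip{\cQ_0\hat Z}{\hat Z}\big]+\ip{G_1\bar X_T}{\bar X_T}+\ip{\cQ_1\bar Z}{\bar Z}.\label{cost}
\end{gather}
The operators are deterministic and act path by path.

\medskip
\noindent{\it\textbf{Problem MFD}}: Given $x\in\R^n$, minimize $J[x;u]$ over $u\in\cU$.

\medskip
We always assume (H1). Condition (H2) is used in Section 4.

\medskip
\noindent(H1) For $i=0,1$, the operators $\cA_i:L^2(\R^{n+m})\to L^2(\R^n)$ and $\cC_i:L^2(\R^{n+m})\to L^2((\R^n)^\sharp)$ are bounded and causal, $\cQ_i$ is bounded and self-adjoint on $L^2(\R^{n+m})$, and $G_i$ belongs to the space $\mathbb S^n$ of symmetric matrices.

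\medskip
\noindent(H2) (\emph{Constant lags.}) Each of $\cA_i,\cC_i,\cQ_i$ has the form
\begin{equation}\label{lag}
(Kz)(t)=\int_\R k(t,r)\,z(t-r)\,\mu(dr),
\end{equation}
where $k$ is bounded and Borel, and $\mu$ is a finite positive Borel measure. For $\cA_i$ and $\cC_i$ the measure is carried by $[0,\infty)$.

\medskip
The case $\mu=\delta_0$ is the problem of \cite{WW}, up to a factor $\frac12$ in the cost. Under (H2), a bounded deterministic initial history can be included by adding a state component that is constantly $1$. Causality gives $\int_0^t|Kz|^2\le\|K\|^2\int_0^t|z|^2$, so Picard iteration solves \eqref{state} uniquely, with the usual $L^2$ estimate. We call $J$ \emph{uniformly convex} if $J[0;u]\ge\delta\|u\|^2$ for some $\delta>0$ and all $u$.

\begin{definition}\label{D:fb}
A \emph{linear feedback} is an equation $\bM u+\kappa x=0$, where $\bM$ is bicausal on $\cU$ and $\kappa:\R^n\to\cU$ is linear. It is \emph{optimal} if, for all $x$ and $s$ and every control prescribed on $(0,s)$, the continuation that obeys the equation on $(s,T)$ minimizes $J$ among all continuations. We say that $J$ is \emph{equivalent to a perfect square} if, for some such $\bM,\kappa$ and some $\Pi_0\in\mathbb S^n$,
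\begin{equation}\label{square}
J[x;u]-\ip{\Pi_0x}{x}=\E\int_0^T|(\bM u+\kappa x)_t|^2dt\qquad\text{for all }x,u.
\end{equation}
\end{definition}

A bounded causal linear law $u=\mathcal F(X,u)$ takes the form $\bM u+\kappa x=0$ once $X$ is expressed through $(x,u)$. Bicausality says that the closed loop $u=\mathcal F(X,u)+e$ is uniquely and causally solvable for every input $e$. If \eqref{square} holds, the corresponding feedback is optimal.

Let $V(s,x)=\inf\{J[x;u]:u=\chi_su\}$ be the value when the control is switched on at time $s$.

\begin{lem}\label{L:ac}
If an optimal linear feedback exists, then $V(\cdot,x)$ is absolutely continuous.
\end{lem}
\begin{proof}
Write $J[x;u]=J[x;0]+2\ip fu+J[0;u]$ with $f\in\cU$. The control $u^s=-\bM^{-1}\chi_s\kappa x$ minimizes $J$ on the subspace $\chi_s\cU$, so $J[0;u^s]=-\ip f{u^s}$. Hence
\[
V(s,x)=J[x;0]-\E\int_s^T\ip{((\bM^{-1})^*f)_t}{(\kappa x)_t}\,dt.\qedhere
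\]
\end{proof}

\section{MF-LQJ problem with general memory}

For $i=0,1$, $s\in[0,T]$, $x\in\R^n$ and $v\in L^2(\R^m)$, let $z_i(s,x,v)=(y,v)$ be given by the deterministic equation
\[
y_t=\one_{\{t\ge s\}}x+\int_0^t\cA_i(y,v)(t')\,dt'.
\]
The pair $(y,y_T)\in L^2(\R^n)\times\R^n$ is linear and bounded in $(x,v)$ and continuous in $s$. If $v=\chi_sv$, then $y$ vanishes before $s$. For $H\in C([0,T];\mathbb S^n)$ and $z=z_i(s,x,v)$, set
\begin{equation}\label{detcost}
\begin{aligned}
J_i^H(s,x,v)&=\ip{G_iy_T}{y_T}+\ip{(\cQ_i+\cC_i^*H\cC_i)z}{z}\\
&=\ip{N_i^Hv}{v}+2\ip{L_i^H(s)x}{v}+\ip{O_i^H(s)x}{x}.
\end{aligned}
\end{equation}
The second line defines the self-adjoint operator $N_i^H$, which does not depend on $s$, and the continuous families $L_i^H$ and $O_i^H$. If $N_i^H\gg0$, define $\cR_i(H)_s\in\mathbb S^n$ by
\[
\ip{\cR_i(H)_sx}{x}=\min_{v=\chi_sv}J_i^H(s,x,v),
\]
and denote the minimizer by $\Lambda_i^H(s)x$. Both are continuous in $s$, because $(\chi_sN_i^H\chi_s+I-\chi_s)^{-1}$ is strongly continuous. Our Riccati equations are
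\begin{equation}\label{ric}
P=\cR_0(P),\qquad \Pi=\cR_1(P).
\end{equation}
A continuous solution is \emph{regular} if $N_0^P\gg0$ and $N_1^P\gg0$. Without delay, \eqref{ric} is an integral form of the two Riccati equations of \cite{WW}. A fixed point formulation of this kind appears in \cite{CLZ}.

Let $\mathbb A$ be the space of square integrable predictable processes $a$ with values in $L^2(\R^m)^\sharp$ such that $a_s=\chi_sa_s$. Apply martingale representation to the whole path of $u\in\cU$. Since $(I-\chi_t)u$ is $\mathcal F_t$-measurable, we obtain a bijection between $\cU$ and $L^2(\R^m)\times\mathbb A$:
\[
u=\bar u+\int_0^Ta_s\,d\bW_s,\qquad \|u\|^2=\|\bar u\|^2+\E\int_0^T\|a_s\|^2ds.
\]
We shall also add a deterministic $g\in L^2((\R^n)^\sharp)$ to $\sigma$ in \eqref{state}, and then write $J^g$ for the cost. The next identity gives the family of equivalent cost functionals.

\begin{lem}\label{L:equiv}
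For every $H\in C([0,T];\mathbb S^n)$,
\begin{equation}\label{equiv}
J[x;u]=J_1^H(0,x,\bar u)+\E\int_0^T\big\{J_0^H(s,\sigma_s,a_s)-\ip{H_s\sigma_s}{\sigma_s}\big\}ds.
\end{equation}
If $x=0$ and $\bar u=0$, the same formula holds for $J^g$, with the first term replaced by $\ip{Hg}{g}$.
\end{lem}
\begin{proof}
Bounded linear maps commute with stochastic integrals. Uniqueness for the deterministic equation therefore gives
\begin{equation}\label{rep}
\bar Z=z_1(0,x,\bar u),\qquad \hat Z=\int_0^Tz_0(s,\sigma_s,a_s)\,d\bW_s,
\end{equation}
and likewise for the terminal values. The It\^o isometry proves the case $H=0$. It also gives
\[
\E\ip{H\sigma}{\sigma}=\ip{H(\cC_1\bar Z+g)}{\cC_1\bar Z+g}+\E\int_0^T\ip{H\cC_0z_0(s,\sigma_s,a_s)}{\cC_0z_0(s,\sigma_s,a_s)}\,ds.
\]
Add the right side to the formula for $H=0$ and subtract the left side.
\end{proof}

\begin{lem}\label{L:loop}
Let $\Lambda(s):\R^n\to\chi_sL^2(\R^m)$ be linear and continuous in $s$. For all $x,g,\bar u$ and $b\in\mathbb A$, there is exactly one $u\in\cU$ with mean $\bar u$ such that $a_s=\Lambda(s)\sigma_s+b_s$. It depends linearly and boundedly on $(x,g,\bar u,b)$. If $x=0$, $g=0$, $\bar u=\chi_t\bar u$ and $b_s=\chi_tb_s$ for all $s$, then $u$ and $\sigma$ vanish before $t$.
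\end{lem}
\begin{proof}
Put $\varrho(s)x=\cC_0z_0(s,x,\Lambda(s)x)$. By \eqref{rep}, the requirement is equivalent to
\[
\sigma=\cC_1z_1(0,x,\bar u)+g+\int_0^T\cC_0z_0(s,0,b_s)\,d\bW_s+\int_0^T\varrho(s)\sigma_s\,d\bW_s .
\]
The function $\varrho(s)$ vanishes before $s$, and $\{\varrho(s):s\in[0,T]\}$ is compact in $L^2$. So, for large $\beta$,
\begin{equation}\label{contr}
\sup_s\int_s^Te^{-\beta(t-s)}|\varrho(s)(t)|^2dt\le\tfrac14 .
\end{equation}
The last term of the equation is thus a contraction for the norm $(\E\int e^{-\beta t}|\sigma_t|^2dt)^{1/2}$. In the final assertion of the lemma, all Picard iterates vanish before $t$.
\end{proof}

\begin{thm}\label{T:ric}
Under {\rm(H1)} the following are equivalent.
\begin{itemize}
\item[(a)] $J$ is uniformly convex.
\item[(b)] Some $H\in C([0,T];\mathbb S^n)$ satisfies $N_0^H\gg0$, $N_1^H\gg0$ and $H\le\cR_0(H)$.
\item[(c)] Equations \eqref{ric} have a regular solution.
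\end{itemize}
The regular solution is then unique, and $\min_uJ[x;u]=\ip{\Pi_0x}{x}$.
\end{thm}
\begin{proof}
Clearly (c) implies (b). Assume (b) and put $b_s=a_s-\Lambda_0^H(s)\sigma_s$. By \eqref{equiv},
\begin{equation}\label{lower}
J[0;u]\ge\ip{N_1^H\bar u}{\bar u}+\E\int_0^T\ip{N_0^Hb_s}{b_s}\,ds,
\end{equation}
with equality if $H=\cR_0(H)$. Lemma \ref{L:loop} now gives (a). Under (c), the choice $\bar u=\Lambda_1^P(0)x$, $b=0$ minimizes \eqref{equiv} and gives the stated value.

Assume (a) with constant $\delta$. For $\theta\in[0,1]$, the cost $J_{(\theta)}=\theta J+(1-\theta)\delta\|u\|^2$ has the form \eqref{cost} and is uniformly convex with the same $\delta$. Let $\mathcal T$ be the set of $\theta$ for which a regular solution $P^\theta$ exists. It contains $0$, with $P^0=0$.

Let $\theta\in\mathcal T$, and use \eqref{lower} with equality for $H=P^\theta$. Taking $b=0$ gives $N_1\ge\delta I$. Next take $t>0$, $v=\chi_tv$ and $\bar u=0$. Let $b_s$ have Brownian component $\one_{\{s<t\}}v$ and no other. By Lemma \ref{L:loop}, $\sigma_s=0$ and $a_s=b_s$ for $s<t$. Hence $t\ip{N_0v}{v}\ge\delta t\|v\|^2$, and letting $t\downarrow0$ gives $N_0\ge\delta I$.

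The two lemmas also give
\[
\ip{P^\theta g}{g}=\min\{J_{(\theta)}^g[0;u]:\ \E u=0\}.
\]
The form on the right is bounded in $(g,u)$, affine in $\theta$, and uniformly coercive in $u$. Its minimizers therefore satisfy $\|u\|\le C\|g\|$. It follows that $P^\theta$ is unique and that $\|P^\theta-P^{\theta'}\|_\infty\le C|\theta-\theta'|$ on $\mathcal T$. Together with $N_i\ge\delta I$, this shows that $\mathcal T$ is closed.

The coefficients in \eqref{detcost} are affine in $(\theta,H)$. So the map $(\theta,H)\mapsto H-\cR_0(H)$ is $C^1$ near $(\theta,P^\theta)$, with values in $C([0,T];\mathbb S^n)$. Differentiating the minimum, we find that its derivative in $H$ is
\[
H'\mapsto\Big(H'_s-\int_s^T\varrho(s)(t)^*H'_t\,\varrho(s)(t)\,dt\Big)_{s\in[0,T]},
\]
where $\varrho$ is formed with $\Lambda_0^{P^\theta}$. By \eqref{contr}, the integral is a contraction for the norm $\sup_se^{\beta s}|H'_s|$. The implicit function theorem shows that $\mathcal T$ is open in $[0,1]$. Hence $1\in\mathcal T$.
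\end{proof}

Theorem \ref{T:ric} describes the optimal response to each increment of the noise. To turn this into a feedback that is optimal after any past control, we must factor $N_0^P$ and $N_1^P$.

\section{Indefinite MF-LQJ problem with constant lags}

An operator $K$ on $L^2(\mathbb C^m)$ is \emph{dominated by} $\mu$ if it has the form \eqref{lag} with $|k|\le1$ in operator norm. Let $\cW$ be the set of operators dominated by a finite measure, and let $\|K\|_\cW$ be the infimum of the total masses. The kernel measure $k(t,r)\,dt\,\mu(dr)$ on $\{t,\,t-r\in(0,T)\}$ is determined by $K$. Sums, products and adjoints are dominated by the corresponding sums, convolutions and reflections of measures. For products this follows from the Radon--Nikodym theorem. Thus $\cW$ is a Banach $*$-algebra and $\|K\|\le\|K\|_\cW$.

Let $\mathsf h=\one_{(0,\infty)}+\frac12\one_{\{0\}}$. The \emph{truncation} $\bT K$ is obtained by multiplying $k(t,r)$ by $\mathsf h(r)$. It is causal, and $K=\bT K+(\bT K)^*$ when $K=K^*$. We first remove the point lags. The following lemma is related to the almost periodic and nonstationary factorizations in \cite{RSW,AABV}.

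\begin{lem}\label{L:atoms}
If $N\in\cW$ is real and $N\gg0$, there is a real bicausal $B\in\cW$ such that $B^*NB-I$ is dominated by an atomless measure.
\end{lem}
\begin{proof}
After scaling, $N=I-K$ with $\gamma=\|K\|<1$. Split $K=K_a+K_c$ according to the atomic and atomless parts of a dominating measure $\mu$. Both parts are self-adjoint. For a countable subgroup $\Gamma\subset\R$,
\[
(K_av)(t)=\sum_{r\in\Gamma}k_r(t)v(t-r),\qquad \sum_r\|k_r\|_\infty<\infty,
\]
where $k_r(t)=0$ unless $t,\,t-r\in(0,T)$.

For almost every $t$, the matrix $K^{(t)}=(k_{r-r'}(t+r))_{r,r'\in\Gamma}$ is self-adjoint with norm at most $\gamma$ on $\ell^2(\Gamma;\mathbb C^m)$. To see this, test $K$ on finite sums $\epsilon^{-1/2}\sum_r\xi_r\one_{(t+r,t+r+\epsilon)}$ and let $\epsilon\downarrow0$. For the pair $(r,r')$, the lag $r-r'$ contributes $k_{r-r'}(t+r)$ by Lebesgue differentiation. The other lags contribute at most the $\mu$-mass of a punctured $\epsilon$-neighbourhood of $r-r'$, which tends to zero.

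Let $\bT_+$ retain the lags $r\ge0$. Put $Y_0=I$ and $Y_{j+1}=\bT_+(K_aY_j)$. The coefficients of $Y_j$ satisfy
\[
(y_{j,r}(t+r))_{r\in\Gamma}=(\pi K^{(t)})^j\delta_0,
\]
where $\pi$ projects onto $\{r\ge0\}$ and $\delta_0$ is the block column with $I$ in position $0$. Choose $\eta>0$ with $\gamma+2\eta<1$, and a finite $F\subset\Gamma$ with $\sum_{r\notin F}\|k_r\|_\infty\le\eta$. Write $K_a$ as its part $K_F$ with lags in $F$ plus the remaining single-lag operators. The matrices of $K_F$ have norm at most $\gamma+\eta$.

Expand $Y_j$ accordingly. Consider a term with given lags $r_1,\dots,r_l\notin F$ in given places, and $K_F$ elsewhere. It has at most $(j+1)^{|F|}$ lags, and each coefficient is bounded by $(\gamma+\eta)^{j-l}\prod_i\|k_{r_i}\|_\infty$. Summing over the terms gives
\[
\|Y_j\|_\cW\le(j+1)^{|F|}(\gamma+2\eta)^j .
\]
Hence $Y=\sum_jY_j\in\cW$ is causal, and $(I-K_a)Y-I$ has only negative lags.

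The self-adjoint operator $d=Y^*(I-K_a)Y$ has no positive lags, so it is a multiplication operator. Its value at $t$ is the $(0,0)$ block of $(I-\pi K^{(t)}\pi)^{-1}$, whence $d\ge\frac12 I$. Thus $d^{-1}((I-K_a)Y)^*$ is a causal left inverse of $Y$. Replacing $K$ by $\theta K$, $0\le\theta\le1$, joins $Y$ to $I$ by a norm continuous path of left invertible operators. So $Y$ is invertible. With $B=Yd^{-1/2}$ we get $B^*NB=I-B^*K_cB$. Finally, convolution with an atomless measure is atomless.
\end{proof}

Truncation is unbounded in the operator norm, and $\cW$ is not closed under inversion in the bounded operators. The next lemma overcomes both obstacles.

A \emph{monomial} is an expression built from two variables $K_1,K_2$ and fixed bounded multiplication operators by products, adjoints and truncations. Its degree is the number of occurrences of the variables. A \emph{polynomial} is a finite sum of monomials. Let $\mathfrak B$ be the set of self-adjoint operators dominated by a probability measure, and put
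\[
\|\Phi\|_*=\sup\{\|\Phi(K_1,K_2)\|:\ K_1,K_2\in\mathfrak B\}.
\]

\begin{lem}\label{L:trunc}
There is an absolute constant $c_0$ such that $\|\bT\Phi\|_*\le c_0\,p^5\|\Phi\|_*$ for every polynomial $\Phi$ of degree at most $p$, where $p\ge1$.
\end{lem}
\begin{proof}
Fix $K_i\in\mathfrak B$ with kernels $k_i$ and probability measures $\mu_i$. Put $(K_i[r]v)(t)=k_i(t,r)v(t-r)$ and $\operatorname{Re}A=\frac12(A+A^*)$, so that $K_i=\int\operatorname{Re}K_i[r]\,\mu_i(dr)$.

\emph{Finitely many lags.} Let $q\ge1$ and $r=(r_{il})\in\R^{2q}$, with $i=1,2$ and $l\le q$. There is $\bar r\in\Z^{2q}$ with $|\bar r|_\infty\le(p+1)^{2q}$ such that
\[
\operatorname{sign}\ip{\alpha}{\bar r}=\operatorname{sign}\ip{\alpha}{r}\qquad(\alpha\in\Z^{2q},\ |\alpha|_1\le p).
\]
Indeed, impose on $\xi$ the constraints $\ip\alpha\xi\ge1$, $=0$ or $\le-1$, according to the sign of $\ip\alpha r$. This polyhedron contains a multiple of $r$ and no line, so it has a vertex. Clear the denominator in Cramer's rule and apply Hadamard's inequality.

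The operators
\[
K_i^q(\theta)=\frac1q\sum_{l\le q}\operatorname{Re}\big(e^{\mathrm i\theta\bar r_{il}}K_i[r_{il}]\big),\qquad\theta\in\R,
\]
belong to $\mathfrak B$. By induction on the formation of monomials,
\[
\Phi(K^q(\theta))=\sum_{|\alpha|_1\le p}e^{\mathrm i\theta\ip\alpha{\bar r}}\Phi_\alpha ,
\]
where $\Phi_\alpha$ does not depend on $\theta$ and has the single lag $\ip\alpha r$. This trigonometric polynomial has degree at most $(p+1)^{2q+1}$ and is bounded by $\|\Phi\|_*$. Moreover, $\bT\Phi(K^q(0))=\sum_\alpha\mathsf h(\ip\alpha{\bar r})\Phi_\alpha$. The logarithmic $L^1$ bound for Dirichlet kernels gives
\begin{equation}\label{sample}
\|\bT\Phi(K^q(0))\|\le qA,\qquad A=Cp\,\|\Phi\|_*,
\end{equation}
with an absolute constant $C$.

\emph{Sampling.} Draw the $r_{il}$ independently with laws $\mu_i$, and fix unit vectors $v,w$. We claim that the expectation of $\operatorname{Re}\ip{\bT\Phi(K^q(0))v}{w}$ equals $\varphi(1/q)$ for a single real polynomial $\varphi$ of degree at most $p$, and that
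\[
\varphi(0)=\operatorname{Re}\ip{\bT\Phi(K_1,K_2)v}{w}.
\]
A monomial of degree $j$ is real-multilinear in the occurrences of the variables. It therefore expands into $q^{-j}$ times a sum over $j$ sample indices. The expectation of a summand depends only on which indices coincide, and a pattern with $c$ distinct indices occurs $q(q-1)\cdots(q-c+1)$ times. This proves polynomial dependence on $1/q$. The constant term comes from the pattern with $c=j$, in which the lags are independent. It has the stated value by Fubini's theorem, since truncation commutes with mixtures of kernel measures.

\emph{Extrapolation.} By \eqref{sample}, $\psi(\xi)=\xi\varphi(\xi)$ satisfies $|\psi(1/q)|\le A$ for all $q$. Let $q_0=2(p+1)^2$, and let $A'$ be the maximum of $|\psi|$ on $[0,1/q_0]$. Markov's inequality for polynomials gives $|\psi'|\le q_0^2A'$ on this interval. Each of its points is within $1/(2q_0^2)$ of some $1/q$ with $q\ge q_0$. Hence $A'\le A+A'/2$, and $|\varphi(0)|=|\psi'(0)|\le2q_0^2A$.
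\end{proof}

\begin{lem}\label{L:newton}
There is an absolute constant $p_*$ with the following property. Let $p_0\ge p_*$ be an integer and $p_j=4^jp_0$. Let $\Phi_j$ be polynomials of degree at most $p_j$, self-adjoint on $\mathfrak B^2$, with
\[
\|\Phi_0-I\|_*\le p_0^{-11},\qquad \|\Phi_{j+1}-\Phi_j\|_*\le p_j^{-12}.
\]
Then, at each point of $\mathfrak B^2$, the limit $\Phi=\lim\Phi_j$ satisfies $B^*\Phi B=I$ for a bicausal $B$.
\end{lem}
\begin{proof}
Define polynomials by $B_0=I$ and
\[
E_j=B_j^*\Phi_jB_j-I,\qquad V_j=\bT E_j,\qquad B_{j+1}=B_j(I-V_j).
\]
Inductively, $\deg B_j\le p_j$ and $\deg E_j\le3p_j$. Suppose that $\|E_l\|_*\le p_l^{-11}$ for $l\le j$. Lemma \ref{L:trunc} gives $\|V_l\|_*\le3^5c_0p_l^{-6}$. For large $p_*$ these bounds sum to less than $\frac12$, so $\|B_{j+1}\|_*\le2$. Since $E_j=V_j+V_j^*$ on $\mathfrak B^2$, we have there
\[
E_{j+1}=V_j^*V_j-V_j^*E_j-E_jV_j+V_j^*E_jV_j+B_{j+1}^*(\Phi_{j+1}-\Phi_j)B_{j+1}.
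\]
Thus $\|E_{j+1}\|_*\le Cp_j^{-12}\le p_{j+1}^{-11}$ for large $p_*$, which continues the induction. The product $B=\lim B_j$ converges in norm. It is bicausal because the $V_j$ are causal and $\sum\|V_j\|<\frac12$.
\end{proof}

\begin{thm}\label{T:fact}
If $N\in\cW$ is real and $N\gg0$, then $N=M^*M$ for a bicausal operator $M$ on $L^2(\R^m)$.
\end{thm}
\begin{proof}
By Lemma \ref{L:atoms} we may assume $N=I+K\ge\delta I$, where $0<\delta\le1$ and $K$ is dominated by an atomless measure of mass $\lambda>0$. For $0\le a<b\le T$, let
\[
N_{a,b}=\one_{(a,b)}\big[N-N\chi_b(\chi_bN\chi_b)^{-1}\chi_bN\big]\one_{(a,b)}
\]
be the Schur complement on $L^2(a,b)$, where the inverse is taken on $L^2(b,T)$. For any partition of $(0,T)$, block elimination gives $N=U^*(\bigoplus N_{a,b})U$ with a bicausal block triangular $U$. So it suffices to factor $N_{a,b}$ whenever $b-a$ is below a fixed threshold.

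Choose a smooth real function $f$ on $\R$ with $f(\xi)=1/(1+\xi)$ for $\xi\ge\delta-1$. By Jackson's theorem, there are real polynomials $f_p$ of degree at most $p-2$ with $|f-f_p|\le Cp^{-13}$ on $[-\lambda,\lambda]$. Consider
\[
\Psi_p(K_1)=\one_{(a,b)}\big[\lambda K_1-\lambda^2K_1\chi_bf_p(\lambda\chi_bK_1\chi_b)\chi_bK_1\big]\one_{(a,b)},
\]
a polynomial of degree at most $p$. By the spectral theorem, there is $p_0\ge p_*$, independent of $a$ and $b$, such that $\|\Psi_{4p}-\Psi_p\|_*\le p^{-12}$ for all $p\ge p_0$. Lemma \ref{L:newton} therefore applies to
\[
\Phi_j(K_1,K_2)=I+p_0^{-11}K_2+\Psi_{p_j}(K_1)-\Psi_{p_0}(K_1).
\]

Take $K_1=K/\lambda$. Then $\Psi_{p_0}(K_1)$ is dominated by the restriction to $\{|r|\le b-a\}$ of a finite atomless measure that does not depend on $a,b$. Hence $K_2=p_0^{11}\Psi_{p_0}(K_1)$ belongs to $\mathfrak B$ once $b-a$ is small enough. At this point $(K_1,K_2)$, the limit of $\Phi_j$ is $N_{a,b}$ on $L^2(a,b)$ and the identity on the orthogonal complement. All the $V_j$ in Lemma \ref{L:newton} are real there and satisfy $V_j=\one_{(a,b)}V_j\one_{(a,b)}$. So $B^{-1}$ restricts to a real bicausal factor of $N_{a,b}$.
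\end{proof}

We can now prove the main positive result.

\begin{thm}\label{T:main}
Assume {\rm(H1)} and {\rm(H2)}. Then conditions {\rm(a)--(c)} of Theorem \ref{T:ric} hold if and only if $J$ is equivalent to a perfect square.

In that case $N_i^P=M_i^*M_i$ with $M_i$ bicausal. Put $F_i(\cdot,s)=\chi_s(M_i^*)^{-1}L_i^P(s)$ and
\begin{equation}\label{fb}
e_t=(M_1\bar u)(t)+F_1(t,0)x+(M_0\hat u)(t)+\int_0^tF_0(t,s)\big[d\hat X_s-(\cA_0\hat Z)(s)\,ds\big].
\end{equation}
Then $J[x;u]=\ip{\Pi_0x}{x}+\E\int_0^T|e_t|^2dt$, and $e=0$ is an optimal linear feedback.

If all lags in {\rm(H2)} lie in $[-h,h]$, this feedback has memory $h$: two state-control pairs that agree almost surely on $(t_0-h,t_1)$, where $0\le t_0<t_1\le T$, have the same $e$ on $(t_0,t_1)$.
\end{thm}
\begin{proof}
Identity \eqref{square} implies uniform convexity, because $\bM$ is invertible. Conversely, let $P$ be the regular solution. An operator \eqref{lag} with nonnegative lags, followed by integration in time, is a Volterra operator with bounded kernel. By the Neumann series, so is the map $v\mapsto y$ in $z_i(0,0,v)$, and $v\mapsto y_T$ also has a bounded kernel. Operators with bounded kernels are dominated by a multiple of Lebesgue measure on $[-T,T]$. Hence $N_i^P\in\cW$ by \eqref{detcost}, and Theorem \ref{T:fact} supplies $M_i$.

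Since $M_i$ maps $\chi_sL^2$ onto itself, we have $M_i\Lambda_i^P(s)=-F_i(\cdot,s)$ and
\[
J_i^P(s,x,v)=\ip{\cR_i(P)_sx}{x}+\|M_iv+F_i(\cdot,s)x\|^2\qquad(v=\chi_sv).
\]
Put $b_s=a_s-\Lambda_0^P(s)\sigma_s$. Then \eqref{equiv} with $H=P$ reads
\[
J[x;u]=\ip{\Pi_0x}{x}+\|M_1\bar u+F_1(\cdot,0)x\|^2+\E\int_0^T\|M_0b_s\|^2ds .
\]
The bracket in \eqref{fb} equals $\sigma_s\,d\bW_s$, so
\[
e=M_1\bar u+F_1(\cdot,0)x+\int_0^TM_0b_s\,d\bW_s .
\]
The It\^o isometry gives the formula for $J$. For $x=0$, the map $u\mapsto e$ is bounded and causal by \eqref{fb}. The last display recovers $(\bar u,b)$ from any $e\in\cU$. If $e=\chi_te$, then $\bar u=\chi_t\bar u$ and $b_s=\chi_tb_s$. So Lemma \ref{L:loop} provides a bounded causal inverse.

For the last assertion, by linearity, suppose that $Z$ vanishes on $(t_0-h,t_1)$. Set $u=0$ after $t_1$, which does not change $e$ before $t_1$. Then $Z$ vanishes on $(t_0-h,T]$. For $w=\chi_{t_0}w$, the cross terms in the cost vanish, so $J[x;u+w]=J[x;u]+J[0;w]\geq J[x;u]$. Thus $u$ is an optimal continuation from $t_0$. By \eqref{square}, this forces $e=0$ after $t_0$.
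\end{proof}

\begin{cor}\label{C:one}
Let $\tau\in C^1[0,T]$ satisfy $\tau'>0$ and $\tau(t)<t$. Suppose that each $\cA_i,\cC_i$ has the form $z\mapsto k_0(t)z(t)+k_1(t)z(\tau(t))$ with bounded coefficients, and that the $\cQ_i$ are multiplication operators. Then $J$ is uniformly convex if and only if it is equivalent to a perfect square.
\end{cor}
\begin{proof}
Let $\phi$ be the increasing affine map of $[\tau(0),0]$ onto $[-1,0]$. Extend it to $[\tau(0),T]$, in finitely many steps, by $\phi(t)=\phi(\tau(t))+1$. It is increasing and bi-Lipschitz. The associated unitary change of variable preserves causality and boundedness of kernels, and turns $\tau$ into the constant lag $1$. It therefore carries $N_i^P$ into $\cW$ on $(0,\phi(T))$. Apply Theorem \ref{T:fact} and continue as in Theorem \ref{T:main}.
\end{proof}

\section{Examples}

{\it\textbf{Example 5.1}}: Let $\mu$ be any positive measure on $[0,\infty)$ of mass at most $\frac12$, for instance half the Cantor measure. Let $F\in L^2(\nu)$ satisfy $\int F^2d\nu\ge8$. Consider the scalar problem
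\begin{gather*}
dX_t=u_t\,dt+\int F(\theta)\Big(u_t+\int u_{t-r}\,\mu(dr)\Big)\widetilde{\mathsf N}(dt,d\theta),\\
J[x;u]=\E\Big[X_T^2+\int_0^T(X_t^2-u_t^2)\,dt\Big].
\end{gather*}
For $H\equiv1$ and $v=\chi_sv$,
\[
J_i^H(s,x,v)\ge y_T^2+\int_s^T(y^2+v^2)\,dt=x^2+\int_s^T(y+v)^2dt .
\]
So condition (b) holds, and \eqref{fb} gives an optimal feedback. Without the jump term, the cost is unbounded below.

\medskip
\noindent{\it\textbf{Example 5.2}}: The rest of this section constructs a problem with variable lags and no optimal linear feedback. Lemma \ref{L:trunc} says that, for constant lags, truncation grows only polynomially with the degree. With a variable lag, each shift can depend on the outcome of the previous ones, and the growth can be exponential. We use this to produce arbitrarily small perturbations that change a triangular factor by a fixed amount.

From now on $n$ denotes the depth of a tree. Let $\omega(z)=(2+z+z^{-1})/4$. Define Laurent polynomials $\kappa_n$ and odd integers $b_n$ by $\kappa_0(z)=(z^{-1}-z)/2$, $b_0=1$ and
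\begin{equation}\label{kappa}
\kappa_{n+1}(z)=\omega(z^{b_n+1})\,\kappa_n(z^{b_n+2})+\big(1-\omega(z^{b_n+1})\big)\kappa_n(z),\qquad b_{n+1}=b_n^2+3b_n+1 .
\end{equation}
By induction, $b_n+2\le3^{2^n}$, and the exponents of $\kappa_n$ are odd and at most $b_n$ in modulus. Also $\kappa_n(1/z)=-\kappa_n(z)$ and $|\kappa_n|\le1$ on the unit circle. The moduli of the coefficients sum to at most $2^n$.

Let $\kappa_n^-$ be the part of $\kappa_n$ with negative exponents. Then
\begin{equation}\label{growth}
\kappa_n^-(1)=\tfrac12(3/2)^n .
\end{equation}
Indeed, in the first term of \eqref{kappa} the factor $\omega$ changes the sign of no exponent, so that term contributes $\kappa_n^-(1)$. The second term is $\frac12\kappa_n$ plus multiples of $z^{\pm(b_n+1)}\kappa_n$. Each of the latter has exponents of one sign and coefficient sum zero. So the second term contributes $\frac12\kappa_n^-(1)$.

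\begin{lem}\label{L:tree}
Let $\sS$ be an orthogonal operator and $\varsigma$ a self-adjoint involution with $\varsigma\sS=-\sS\varsigma$. Let $n\ge0$, and let $a\geq1$ be odd. One can attach to each binary word $w$ with $|w|\le n$ an operator $Y_w$ of the form $\sS^b$ or $\varsigma\sS^b$, $|b|\le ab_n$, with the following property. If $A_\emptyset=I$ and $A_{wi}=\frac12(I+(-1)^iY_w)A_w$ for $i=0,1$, then
\[
\sum_{|w|=j}A_w^*A_w=I\quad(j\le n+1),\qquad \sum_{|w|=n}A_{w0}^*A_{w0}=\tfrac12\big(I+\varsigma\kappa_n(\sS^a)\big).
\]
\end{lem}
\begin{proof}
For orthogonal $Y$ we have $\frac14(I+Y)^*(I+Y)=\omega(Y)$ and $\frac14(I-Y)^*(I-Y)=I-\omega(Y)$. This gives the first identity. For $n=0$, take $Y_\emptyset=\varsigma\sS^{-a}$. To pass from $n$ to $n+1$, take $Y_\emptyset=\sS^{a(b_n+1)}$, which commutes with $\varsigma$ because the exponent is even. Place the tree for $(n,a(b_n+2))$ below the word $0$ and the tree for $(n,a)$ below the word $1$. The second identity then follows from \eqref{kappa}.
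\end{proof}

On $\ell^2(\Z)$, let $(\sS\xi)_j=\xi_{j-1}$ and let $\varsigma$ be multiplication by $(-1)^j$. We also write $\varsigma$ for the vector $((-1)^j)$. Put
\[
\varepsilon_n=(2/3)^n,\qquad m_n=2\cdot9^{2^n},\qquad \ell_n=\varepsilon_nE\,\varsigma\kappa_n(\sS)\,E,
\]
where $E$ projects onto $\{0\le j<m_n-b_n\}$. We regard $\ell_n$ as a symmetric matrix indexed by $0\le j<m_n$. Its diagonal is zero and $\|\ell_n\|\le\varepsilon_n$. Let $U_n$ be its upper triangular part. The Euclidean norm is normalized so that the constant vector $\one$ has norm one.

\begin{lem}\label{L:rot}
As $n\to\infty$, uniformly in $z\in[0,1]$,
\[
e^{zU_n^*}e^{zU_n}=I+z\ell_n+O(\varepsilon_n^2),\qquad e^{zU_n}\one=\cos(z/2)\one+\sin(z/2)\varsigma+o(1).
\]
\end{lem}
\begin{proof}
Drop the index $n$. We have $U=EvE$, where $v=\varepsilon\varsigma\kappa^-(\sS)$. The operator $v$ is normal, since $\kappa^-(\sS)\kappa^-(\sS^{-1})$ contains only even powers. Therefore
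\[
U^*U-UU^*=Ev(I-E)v^*E-Ev^*(I-E)vE .
\]
Both $(I-E)vE$ and $(I-E)v^*E$ are corners of $v+v^*=\varepsilon\varsigma\kappa(\sS)$, so their norms are at most $\varepsilon$. Hence $[\ell,U]=[U^*,U]=O(\varepsilon^2)$. Since $U+U^*=\ell$, we have $\|e^{zU}\|\le e^{\varepsilon}$, and Duhamel's formula gives $[\ell,e^{zU}]=O(\varepsilon^2)$. Thus $Y(z)=e^{zU^*}e^{zU}$ satisfies $Y'=Y\ell+O(\varepsilon^2)$. This proves the first formula.

By \eqref{growth}, the identities $U\one=\frac12\varsigma$ and $U\varsigma=-\frac12\one$ hold outside the last $2b_n$ coordinates. The errors have norm $O(2^n(b_n/m_n)^{1/2})=o(1)$. The second formula follows from Duhamel's formula.
\end{proof}

Given integers $n_1,n_2,\dots$, put $\Delta_0=1$ and $\Delta_k=m_{n_1}\cdots m_{n_k}$. On $L^2(\R)$, let $(\sS_kf)(\xi)=f(\xi-1/\Delta_k)$ and $\varsigma_k(\xi)=(-1)^{\lfloor\Delta_k\xi\rfloor}$. Let $E_k$ be the indicator of those $\xi\in(0,1)$ for which the residue of $\lfloor\Delta_k\xi\rfloor$ modulo $m_{n_k}$ is less than $m_{n_k}-b_{n_k}$. On $L^2(0,1)$ define
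\[
L_k=\varepsilon_{n_k}E_k\varsigma_k\kappa_{n_k}(\sS_k)E_k,\qquad C_k=\tfrac32I+\sum_{j\le k}L_j,\qquad C=\lim_kC_k .
\]
We always take $\varepsilon_{n_k}\le4^{-k}/\Delta_{k-1}$. Then $C_k$ and $C$ lie between $I$ and $2I$, and $\|C-C_k\|\le4^{-k}/\Delta_k$.

Expanding $\xi$ in mixed radix identifies $L^2(0,1)$ with $\R^{m_{n_1}}\otimes\dots\otimes\R^{m_{n_k}}\otimes L^2(0,1/\Delta_k)$. The gaps left by $E_k$ prevent coupling between different cells of length $1/\Delta_{k-1}$. So $L_k$ is $\ell_{n_k}$ acting on the $k$th factor, and $C_k$ is a matrix of size $\Delta_k$ tensored with the identity. Put
\[
\cI_C(s)=\min\{\ip{Cg}{g}:\ g\in L^2(0,1),\ g=1\text{ on }(s,1)\}.
\]
This function is nonincreasing, with $\cI_C(0)\ge1$ and $\cI_C(1)=0$.

\begin{lem}\label{L:sing}
The $n_k$ can be chosen, above any prescribed lower bounds, so that $\cI_C'=0$ almost everywhere.
\end{lem}
\begin{proof}
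Write $C_k=B_k^*B_k$, where the Cholesky factor $B_k$ is upper triangular with positive diagonal. Let $g_k=B_k\one$, viewed as a step function on $(0,1)$. By triangularity,
\begin{equation}\label{info}
\cI_{C_k}(s)=\int_s^1g_k^2\,d\xi\qquad\text{whenever }\Delta_ks\in\Z .
\end{equation}

Fix $n_1,\dots,n_{k-1}$ and let $n=n_k\to\infty$. Constants may depend on the fixed data. With $B=B_{k-1}$ and $Q=(BB^*)^{-1}$,
\[
C_k=(B\otimes I)^*(I+Q\otimes\ell_n)(B\otimes I).
\]
The diagonal entries $z_i$ of $Q$ lie in $[\frac12,1]$. Let $Q_+$ be the strictly upper triangular part of $Q$. The matrix $F_0=\operatorname{diag}(e^{z_iU_n})(I+Q_+\otimes\ell_n)$ is upper triangular with unit diagonal. By Lemma \ref{L:rot},
\[
F_0^*F_0=I+Q\otimes\ell_n+O(\varepsilon_n^2).
\]

Along a segment of positive matrices $A=F^*F$, the matrix $F'F^{-1}$ is the upper triangular part, with halved diagonal, of $(F^*)^{-1}A'F^{-1}$. Triangular truncation on matrices of size $\Delta$ has norm $O(\log\Delta)$ \cite{KP}. So the Cholesky map has Lipschitz constant $O(\log\Delta)$ on $\{\frac12I\le A\le2I\}$; compare \cite{EM}. Here $\varepsilon_n^2\log\Delta_k=O((8/9)^n)$. The Cholesky factor of $I+Q\otimes\ell_n$ is therefore $\operatorname{diag}(e^{z_iU_n})+o(1)$.

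Consequently, up to an error $o(1)$ in $L^2(0,1)$, the function $g_k$ equals
\[
g_{k-1}\big(\cos(z_i/2)+\varsigma_k\sin(z_i/2)\big)
\]
on the $i$th cell of length $1/\Delta_{k-1}$. The bracket is positive, and its mean over the cell is $\cos(z_i/2)\le\cos\frac14<0.97$. We may thus choose the $n_k$ successively so that $\|g_k\|_{L^1}\le0.98\,\|g_{k-1}\|_{L^1}$.

We have $|\cI_C-\cI_{C_k}|\le2\|C-C_k\|\le2\cdot4^{-k}/\Delta_k$. Let $f=-\cI_C'\ge0$. Its integral over a cell is at most the decrease of $\cI_C$ on that cell. Apply the Cauchy--Schwarz inequality on each cell of length $1/\Delta_k$ and use \eqref{info}. This gives
\[
\int_0^1\sqrt f\,d\xi\le\sum_{\rm cells}\Big(\frac1{\Delta_k}\int_{\rm cell}g_k^2\,d\xi+\frac{4^{1-k}}{\Delta_k^2}\Big)^{1/2}\le\|g_k\|_{L^1}+2^{1-k}\longrightarrow0 .\qedhere
\]
\end{proof}

The operator $C$ involves infinitely many shifts. We now generate it from finitely many smooth maps. Let $\mathfrak D$ be the $*$-algebra of operators on $L^2(0,1)$ that are finite sums $v\mapsto\sum_jD_j(t)v(\tau_j(t))$. Here the $D_j$ are bounded, and the $\tau_j$ are increasing $C^\infty$ diffeomorphisms of $\R$. Put $c_\emptyset(\xi)=(\xi+2)/15$ and $I_*=c_\emptyset((0,1))$.

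\begin{lem}\label{L:real}
If each $n_k$ exceeds a bound depending only on $k$, there are $\cD_1,\cD_2\in\mathfrak D$ such that $N=\frac1{100}I+\cD_1^*\cD_1+\cD_2^*\cD_2$ satisfies
\begin{equation}\label{value}
\min\big\{\ip{Nv}{v}+2\ip{\one_{I_*}}{v}:\ v=0\text{ on }(0,c_\emptyset(s))\big\}=-\tfrac1{15}\cI_C(s),\qquad 0\le s\le1 .
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: an operator on a tree.} Let $\rho=\frac9{10}$ and $\gamma_k=(2\cdot4^k\rho^{-2n_k-4}\varepsilon_{n_k})^{1/2}$. Since $\rho^2>\frac23$, we may require
\[
n_k\ge k,\qquad\gamma_k\le\tfrac14,\qquad 3^{-2^{n_k}}\le100^{-(2n_k+1)^2}.
\]
Attach operators on $L^2(\R)$ to the edges of the infinite binary tree as follows.
\begin{itemize}
\item For $k\ge0$, the edge $1^k\to1^{k+1}$ carries $\frac12I$.
\item For $k\ge1$, the edge $1^k\to1^k0$ carries $\gamma_kE_k$.
\item Below $1^k0$, $k\ge1$, place the tree of Lemma \ref{L:tree} for $n_k$, $a=1$, $\sS_k$ and $\varsigma_k$, with edge operators $\frac\rho2(I\pm Y_w)$. Continue each of its leaves that ends in $0$ by one edge carrying $\rho I$.
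\item The edge $\emptyset\to0$ carries multiplication by a function $\eta$ chosen below. All other edges carry $0$.
\end{itemize}
Let $\mathbf A_w$ be the product of the operators along the path to $w$, and let $g$ be supported in $(0,1)$. The words $1^k$ contribute $\frac43\|g\|^2$ to $\sum_w\|\mathbf A_wg\|^2$. By Lemma \ref{L:tree} and the choice of $\gamma_k$, the words beginning with $1^k0$, $k\ge1$, contribute $\ip{(L_k+c_kE_k)g}{g}$, where $0\le c_k\le4^{-k}\gamma_k^2/(1-\rho^2)$. As $\sum_kc_k\le\frac18$, we can take $\eta=(\frac16-\sum_kc_kE_k)^{1/2}$. Then
\begin{equation}\label{cov}
\sum_w\|\mathbf A_wg\|^2=\ip{Cg}{g}.
\end{equation}

The edges leaving $w$ involve at most one nontrivial translation, by an amount $a_w$. In the $k$th subtree, $|a_w|\le b_{n_k}/m_{n_k}\le3^{-2^{n_k}}$, and $a_w\ne0$ only if $|w|\le2n_k+1$. Thus $a_\emptyset=0$ and $|a_w|\le100^{-|w|^2}$.

Precede the edges leaving $w$ by restriction to the interval $(-1+2^{-|w|},\,2-2^{-|w|})$. This does not affect \eqref{cov}, since $\mathbf A_wg$ is supported in that interval. The edges now define an operator $\Theta$ on $\bigoplus_wL^2(-2,3)$, which sends each component to its two children. By the parallelogram law, $\Theta^*\Theta$ is multiplication by a function $d^2\le\rho^2$. For $g$ in the root component and supported in $(0,1)$, the left side of \eqref{cov} is $\|(I-\Theta)^{-1}g\|^2$. Functions in the root component that vanish on $(0,1)$ are annihilated by $\Theta$.

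\emph{Step 2: placing the tree in time.} Let $\psi_i(t)=(t+1+i)/3$ and $c_{wi}=\psi_i\circ c_w$, for $i=0,1$. The intervals $c_w((-2,3))$ are disjoint and fill $(0,1)$ up to a null set. The root interval $(0,\frac13)$ is the leftmost one. Affine rescaling identifies $\bigoplus_wL^2(-2,3)$ unitarily with $L^2(0,1)$.

Take $\beta\in C_c^\infty(-2,3)$ with $\beta=1$ on $[-1,2]$ and $|\beta'|\le2$. Define
\[
\psi(c_w(\xi))=c_w(\xi-a_w\beta(\xi))\quad(-2<\xi<3),\qquad \psi(t)=t\quad\text{elsewhere}.
\]
Then $\psi(t)-t$ is a sum of bumps whose $C^j$ norms are $O(3^{j|w|}|a_w|)$. These norms are summable over $w$ for every $j$, and $\psi'\ge\frac12$. So $\psi$ is an increasing $C^\infty$ diffeomorphism of $\R$. By construction, $(\Theta v)(t)$ is a combination, with bounded coefficients, of $v(\psi_i^{-1}(t))$ and $v(\psi(\psi_i^{-1}(t)))$, $i=0,1$. Hence $\Theta\in\mathfrak D$.

\emph{Step 3: a sum of squares.} Let $N=(I-\Theta)(I-\Theta^*)$ and $\vartheta=(\rho+\sqrt{\rho^2-d^2})^{-1}$. Since $2\rho\vartheta-\vartheta^2d^2=1$, we have $(\rho I-\Theta\vartheta\Theta^*)^2=\rho^2I-\Theta\Theta^*$. Expanding shows that $N=(1-\rho)^2I+\cD_1^*\cD_1+\cD_2^*\cD_2$, where
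\[
\cD_1=\rho^{1/2}I-\rho^{-1/2}\Theta^*,\qquad \cD_2=(\rho^{-1}-1)^{1/2}(\rho I-\Theta\vartheta\Theta^*).
\]

By quadratic duality, the left side of \eqref{value} is minus the minimum of
\[
\ip{N^{-1}g}{g}=\|(I-\Theta)^{-1}g\|^2
\]
over all $g$ that agree with $\one_{I_*}$ after $c_\emptyset(s)$. Such a $g$ lives in the root interval. Its part to the left of $I_*$ only adds its own squared norm, so it vanishes at the minimum. Now \eqref{value} follows from \eqref{cov}, the factor $\frac1{15}$ being the slope of $c_\emptyset$.
\end{proof}

\begin{thm}\label{T:counter}
There are uniformly convex problems of each of the following two kinds for which $V(\cdot,x)$ is not absolutely continuous for some $x$. Both have bounded deterministic coefficients, no jumps and no mean-field terms. Every delayed argument $\tau$ is $C^\infty$, with $\tau'>0$ and $\tau(t)<t$.
\begin{itemize}
\item[(a)] The control is scalar, the state lies in $\R^3$, and there are finitely many point delays. The cost has no delay and satisfies the standard condition {\rm(S)} of \cite{WW}: $R\gg0$, $Q-SR^{-1}S^\top\ge0$ and $G\ge0$.
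\item[(b)] The cost has no delay and has nonnegative weights. There are only two delays, one constant and one variable.
\end{itemize}
These problems have no optimal linear feedback, and their costs are not equivalent to perfect squares.
\end{thm}
\begin{proof}
Choose the $n_k$ to satisfy Lemmas \ref{L:sing} and \ref{L:real}. Write $\cD=(\cD_1,\cD_2)^\top$ as
\[
(\cD v)(t)=\sum_{j=1}^pD_j(t)v(\tau_j(t)),\qquad 0<t<1,
\]
with $D_j(t)=0$ whenever $\tau_j(t)\notin(0,1)$. Fix $c>2+2\max_j\max_{[0,1]}|\tau_j|$.

(a) Let $T=c+1$ and $X=(X^0,X^1)\in\R\times\R^2$. Consider
\begin{gather*}
dX_t^0=0,\qquad dX^1_t=\one_{(c,c+1)}(t)\sum_jD_j(t-c)\,u(\tau_j(t-c))\,dW_t,\\
J[x;u]=\E\Big[|X^1_T|^2+\int_0^T\big(100|X^0_t|^2+2\cdot\one_{I_*}(t)X^0_tu_t+\tfrac1{100}u_t^2\big)dt\Big].
\end{gather*}
The weights satisfy (S). The delayed arguments have the required properties on $[c,T]$, and we extend them with those properties to $[0,c)$, where the coefficients vanish. For $x=(1,0,0)$ and $v=u|_{(0,1)}$, the It\^o isometry gives
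\[
J[x;u]=100T+\E\Big[\ip{Nv}{v}+2\ip{\one_{I_*}}{v}+\tfrac1{100}\int_1^Tu_t^2dt\Big].
\]
The expression in brackets is minimized by a deterministic control. By \eqref{value},
\[
V(c_\emptyset(s),x)=100T-\tfrac1{15}\cI_C(s),\qquad 0\le s\le 1.
\]
This function is not constant, and its derivative vanishes almost everywhere.

(b) Let $T=pc+1$, and add scalar controls $v_1,\dots,v_p$. For $t\in(0,1)$ put $v_{j,0}(t)=u(t)$ and $v_{j,l}(t)=v_j(lc+t)$, $1\le l\le p$. Extend these functions by zero outside $(0,1)$. On $(0,1)$ define
\[
e_{j,l}=v_{j,l}-v_{j,l-1}\quad(l\ne j),\qquad e_{j,j}=v_{j,j}-v_{j,j-1}\circ\tau_j .
\]
By the choice of $c$, there is a $C^\infty$ function $\tau$ with $\tau'>0$ and $\tau(t)<t$ such that
\[
\tau(lc+t)=(l-1)c+\tau_l(t)\qquad(0\le t\le1,\ 1\le l\le p).
\]
At time $t'=lc+t$, the quantity $e_{j,l}(t)$ involves the controls only at the times $t'$, $t'-c$ and $\tau(t')$.

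For given $u$, the variables $e_{j,l}$ are an invertible change of the variables $v_{j,l}$, $l\ge1$, and
\[
v_{j,p}=\Big(v_{j,0}+\sum_{l<j}e_{j,l}\Big)\circ\tau_j+\sum_{l\ge j}e_{j,l}.
\]
Hence $\sum_jD_jv_{j,p}=\cD v+\mathcal Be$, where $v=u|_{(0,1)}$ and $\mathcal B$ acts on each $e_{j,l}$ by one weighted composition. So $\mathcal B\mathcal B^*$ is multiplication by a bounded matrix function. Take $\lambda>\|\mathcal B\|^2$ and $\Xi=(I-\mathcal B\mathcal B^*/\lambda)^{-1}$. Then
\[
\min_e\big\{\lambda\|e\|^2+\|\Xi^{1/2}(\cD v+\mathcal Be)\|^2\big\}=\ip{(\Xi^{-1}+\mathcal B\mathcal B^*/\lambda)^{-1}\cD v}{\cD v}=\|\cD v\|^2 .
\]

Replace $X^1$ in (a) by a driftless process in $\R^{p+2}$. Its $j$th diffusion coefficient, $j\le p$, is $\sqrt\lambda\,e_{j,l}(t)$ at time $lc+t$. The last two are $(\Xi^{1/2}\sum_jD_jv_{j,p})(t)$ at time $pc+t$. Here $0<t<1$, and the coefficients vanish at all other times. Keep the cost of (a), and add the running cost $\sum_jv_j^2$ outside the intervals $(lc,lc+1)$, $1\le l\le p$. This problem is uniformly convex. The variables $e$ are chosen after time $1$, so minimizing over them shows that $V$ on $I_*$ is as in (a), up to a constant.

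The last assertion of the theorem follows from Lemma \ref{L:ac}.
\end{proof}

\begin{rmk}
The problem in (a) has a unique optimal control for every starting time, and Theorem \ref{T:ric} applies to it. The first diagonal entry of its Riccati solution $P_s$ is $V(s,(1,0,0))-100s$. So $P$ is not absolutely continuous, and \eqref{ric} cannot be replaced there by a differential equation in the Carath\'eodory sense.
\end{rmk}

\section{Concluding remarks}

For MF-LQJ problems with bounded deterministic coefficients and constant lags, the equivalent cost functional method reaches every uniformly convex problem and produces an optimal feedback. For variable lags, Theorem \ref{T:ric} still characterizes uniform convexity, but the passage to a feedback can fail even in the definite case.

Our counterexample has measurable coefficients and a lag that is smooth but not analytic. We do not know whether analytic lags, or smooth lags together with H\"older continuous coefficients, restore the feedback. Random coefficients and infinite horizons are not treated here.

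\end{document}
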